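\documentclass{amsart}
\usepackage{amsthm,amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Sharp H\"older threshold in mixed models]{On the sharp H\"older threshold for the drift in mixed models with dependent noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study equations driven by a Wiener process and a fractional Brownian motion with Hurst index $H>\frac12$ which share a filtration and are otherwise arbitrarily dependent. The coefficients are bounded and autonomous, the Wiener coefficient is Lipschitz and non-degenerate, and the drift and the derivative of the fractional coefficient are $\gamma$-H\"older. We prove that all such equations are uniquely solvable if and only if $\gamma\ge2-2H$. Below this exponent uniqueness fails already for a scalar equation with additive noises and an arbitrarily small correlation, so the Zvonkin--Veretennikov theorem does not extend to the mixed model. The same construction gives examples in which the non-standard drift estimate diverges and in which no likelihood ratio exists. For scalar additive equations without a common filtration the threshold is $1/(2H)$; there the critical exponent itself is not decided.
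\end{abstract}

\maketitle

\section{Introduction}

Many continuous-time models combine a white noise with a noise that has long memory. The basic example is the mixed equation
\[
dX_t=\theta a(X_t)\,dt+b(X_t)\,dB_t+c(X_t)\,dW_t,
\]
where $W$ is a Wiener process and $B$ is a fractional Brownian motion (fBm) with Hurst index $H>\frac12$. Both noises act on the same system, so there is often no reason to suppose them independent. Kozachenko, Melnikov and Mishura \cite{KMM} estimate $\theta$ without specifying their joint law. They replace the maximum likelihood estimate by a non-standard one, and they integrate with respect to $B$ path by path. The price is regularity: $a$ and $\partial_xb$ are assumed to be Lipschitz. In a non-degenerate diffusion model, by contrast, the equation, the likelihood and the estimate make sense for every bounded measurable drift. The present paper determines how much regularity the dependence really requires.

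Mixed equations with possibly dependent noises and regular coefficients were solved in \cite{Kub} and \cite{MiSh}. For independent noises, Guerra and Nualart \cite{GuNu} allow $\partial_xb$ to be H\"older of an order greater than $2-2H$, and S\"onmez \cite{Son} treats discontinuous drifts. The likelihood theory for a sum of independent noises is developed in \cite{CCK}. A Wiener process alone gives uniqueness for all bounded measurable drifts, by the theorem of Zvonkin and Veretennikov \cite{Zv,Ver}. Conditioning on $B$ extends this to $dX=a(X)dt+dB+dW$ when $B$ and $W$ are independent. An fBm alone also regularizes \cite{NO,CG,GG}, and so does the jointly Gaussian sum of two fBm's considered in \cite{NS}. The recent Brownian counterexamples of \cite{HR} use drifts of negative regularity. All this suggests that the Wiener process, being the rougher of the two noises, should give uniqueness for every H\"older drift, whatever the dependence.

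We show that this is false and find the exact threshold. Let the coefficients be bounded and autonomous, and let $c$ be Lipschitz and non-degenerate. If $a$ and $\nabla b$ are H\"older of order $2-2H$, the equation has a unique solution in any dimension, for any dependence within a common filtration (Theorem \ref{th:wp}). On the other hand, we give an explicit scalar drift that misses this condition only by a logarithmic factor, for which the equation with $b=c=1$ has two strong solutions with different laws (Theorem \ref{th:non}). The correlation between the noises in this example is a continuous function of the state and is as small as we please. In the same example the estimate of \cite{KMM} diverges along smooth approximations of the drift. A related pair of noises makes the laws of the observation mutually singular for different $\theta$, even for a constant drift (Theorem \ref{th:stat}). Finally, for scalar additive equations without a common filtration, uniqueness always holds above the larger exponent $1/(2H)$ and can fail below it (Theorem \ref{th:any}).

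The exponent $2-2H$ has a simple explanation. In time $\ell^2$ the Wiener process moves by $\ell$ and the fBm by $\ell^{2H}$. A correlation that oscillates in space on the scale $\ell$ therefore distorts the occupation density by the relative amount $\ell^{2H-1}$. A $\gamma$-H\"older drift in resonance with this distortion separates two solutions at distance $\ell$ with speed $\ell^{\gamma+2H-1}$. For $\gamma<2-2H$ this is Peano's example.

Several of our tools are borrowed. We use Zvonkin's transformation in the resolvent form of \cite{FGP}. The study of uniqueness through oscillatory occupation integrals is due to Catellier and Gubinelli \cite{CG}, and the positive half of Theorem \ref{th:any} is a direct application of their theory. The blocking argument in Lemma \ref{lem:occ} is an elementary form of stochastic sewing \cite{Le}. Discrete approximations at a critical exponent, and resonant counterexamples, were used for Young equations by Davie \cite{Da}. The new points are the critical case of Theorem \ref{th:wp} and the two constructions of dependent noises, together with their consequences.

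Section 2 describes the model, a family of dependent noises and the estimate. Section 3 contains three auxiliary results. The theorems are stated and proved in Section 4, except that the proof of Theorem \ref{th:any} is given in the Appendix.

\section{Model description and preliminaries}

\subsection{Model description}
Throughout, $H\in(\frac12,1)$, and filtrations satisfy the usual conditions. We write $f_{s,t}=f_t-f_s$. The $\beta$-H\"older seminorm on the interval under consideration is $[f]_\beta$, the oscillation on $I$ is $\osc_If$, and $\|\cdot\|_p$ is the norm of $L_p(P)$. For $\gamma\in(0,1)$, the space $C_b^{n+\gamma}$ consists of the functions whose derivatives of orders $0,\dots,n$ are bounded and $\gamma$-H\"older. Constants $C$ may change from line to line.

\begin{definition}
A pair $(W,B)$ on $(\Omega,\F,(\F_t),P)$ is \emph{admissible} if $W$ is an $(\F_t)$-Wiener process and $B$ is a continuous adapted process whose coordinates are fBm's with index $H$. Both may have any finite dimension. Nothing else is assumed about their joint law.
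\end{definition}

Integrals with respect to $B$ are Young integrals. For H\"older functions they coincide with the generalized Lebesgue--Stieltjes integrals used in \cite{KMM}; see \cite{Za}. If $\nu+\beta>1$, then
\begin{equation}\label{young}
\Big|\int_s^tf\,dg-f_sg_{s,t}\Big|\le C[f]_\nu[g]_\beta(t-s)^{\nu+\beta}.
\end{equation}
Suppose that an adapted process, H\"older of an order greater than $\frac12$, is added to an It\^o process with locally bounded coefficients. The added term has zero quadratic variation. Hence It\^o's formula holds for $C^2$ functions of the sum, and the added term contributes only a Young integral; cf.\ \cite[Chapter 2]{Mi}.

Consider the following equation in $\RR^d$:
\begin{equation}\label{mixed}
X_t=x_0+\theta\int_0^ta(X_s)\,ds+\int_0^tb(X_s)\,dB_s+\int_0^tc(X_s)\,dW_s,\qquad t\ge0.
\end{equation}
Our assumptions depend on an exponent $\gamma\in(0,1)$.
\begin{itemize}
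\item[$(A_1)$] \emph{H\"older continuity}: $a\in C_b^\gamma$ and $b\in C_b^{1+\gamma}$.
\item[$(A_2)$] \emph{Lipschitz continuity}: $c$ is bounded and Lipschitz.
\item[$(A_3)$] \emph{Non-degeneracy or regular drift}: either $cc^\top$ is uniformly positive definite, or $a$ is Lipschitz.
\end{itemize}
A \emph{solution} is an adapted process that is locally H\"older of some order greater than $1-H$ and satisfies \eqref{mixed}. By \eqref{young}, it is then locally H\"older of every order less than $\frac12$. A solution is \emph{strong} if it is adapted to the augmented filtration of $(W,B)$.

All our examples come from the scalar additive equation
\begin{equation}\label{add}
X_t=x_0+\theta\int_0^ta(X_s)\,ds+B_t+W_t,
\end{equation}
which is an ordinary differential equation for $X-B-W$. If $a$ is bounded and continuous, it has a largest and a smallest solution from each initial point. These are monotone in the initial value and have the flow property. They are monotone limits of solutions with Lipschitz drifts, so they are non-anticipating measurable functionals of $B+W$.

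\subsection{Construction of dependent noises}
If $V$ is a two-sided Wiener process, the Mandelbrot--Van Ness formula
\begin{equation}\label{mvn}
B_t=\int_{-\infty}^t\big(k(t-u)-k(-u)\big)\,dV_u,\qquad k(u)=c_H\,u_+^{H-1/2},
\end{equation}
defines an fBm; here $c_H>0$ is a normalizing constant. For $0<|\eps|\le\frac12$ put
\begin{equation}\label{r}
r(x)=-\eps\sum_{j\ge1}j^{-2}\cos(2^jx).
\end{equation}
This function is continuous, and $|r|<2|\eps|$.

\begin{lemma}\label{lem:pair}
Let $a$ be bounded and continuous, and let $\theta,x_0\in\RR$. On some filtered space there are scalar processes $V,W,X$ with the following properties. The process $V$ is a two-sided Wiener process, and $(V_u)_{u\le0}$ is $\F_0$-measurable. On $[0,\infty)$ both $V$ and $W$ are $(\F_t)$-Wiener processes. The process $X$ is an adapted solution of \eqref{add}, with $B$ given by \eqref{mvn}, and
\begin{equation}\label{corr}
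d\langle W,V\rangle_t=r(X_t)\,dt.
\end{equation}
In particular, $(W,B)$ is admissible.
\end{lemma}

\begin{proof}
Take $V$ and an independent Wiener process $V'$. Put $X^n_t=x_0$ for $t\le0$ and define, step by step,
\begin{align*}
W^n_t&=\int_0^tr(X^n_{u-1/n})\,dV_u+\int_0^t\sqrt{1-r^2(X^n_{u-1/n})}\,dV'_u,\\
X^n_t&=x_0+\theta\int_0^ta(X^n_{u-1/n})\,du+B_t+W^n_t.
\end{align*}
Each $W^n$ is a Wiener process and $a$ is bounded, so the laws of $(X^n,W^n,V,V',B)$ are tight. In a weak limit the law of $(V,B)$ is unchanged. The increments of $(V,V')$ after any $t\ge0$ remain independent of the past of all five processes. The coefficients are bounded and continuous, so the integrals converge along with the processes \cite[Theorem 2.2]{KP}. Thus the limit satisfies both equations without delay, and we take the filtration that it generates.
\end{proof}

\subsection{The drift parameter estimate}
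For an observation of \eqref{add} on $[0,T]$ and a function $g$, put
\begin{equation}\label{est}
\widehat\theta_T(g)=\frac{\int_0^Tg(X_s)\,dX_s}{\int_0^Tg^2(X_s)\,ds}.
\end{equation}
The non-standard estimate $\theta_T^{(3)}$ of \cite{KMM} is $\widehat\theta_T(a)$. If $g\in C_b^\gamma$, then $g(X)$ is H\"older of every order less than $\gamma/2$. Hence for $\gamma>2-2H$ the numerator exists for every admissible pair. By \eqref{young} and the It\^o isometry, it is then continuous in probability as a function of $g\in C_b^\gamma$.

\section{Auxiliary results for Young equations and occupation integrals}

We first transfer the irregularity of the drift to the coefficient of $B$.

\begin{lemma}\label{lem:zv}
Let $(A_1)$--$(A_3)$ hold with some $\gamma\in(0,1)$. There is a diffeomorphism $\Phi$ of $\RR^d$ such that, for every admissible pair and every solution $X$ of \eqref{mixed}, the process $Y=\Phi(X)$ solves
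\begin{equation}\label{transf}
dY_t=\tilde a(Y_t)\,dt+\tilde b(Y_t)\,dB_t+\tilde c(Y_t)\,dW_t.
\end{equation}
Here $\tilde a$ and $\tilde c=(\nabla\Phi\,c)\circ\Phi^{-1}$ are bounded and Lipschitz, and $\tilde b=(\nabla\Phi\,b)\circ\Phi^{-1}$ belongs to $C_b^{1+\gamma}$.
\end{lemma}

\begin{proof}
If $a$ is Lipschitz, take the identity. Otherwise the operator $\mathcal L=\frac12\operatorname{tr}(cc^\top\nabla^2)+\theta a\cdot\nabla$ is uniformly elliptic and has coefficients in $C_b^\gamma$. For such an operator and $f\in C_b^\gamma$, the equation $u-\mathcal Lu=f$ has a solution with $\|u\|_{C_b^{2+\gamma}}\le C\|f\|_{C_b^\gamma}$. The constant depends only on $d$, $\gamma$, the ellipticity and the norms of the coefficients \cite[Section 4.3]{Kr}.

Apply this result to the unknown $\mu u(x/\sqrt\mu)$, where $\mu\ge1$. We obtain a solution $u\in C_b^{2+\gamma}$ of $\mu u-\mathcal Lu=\theta a$ with $|\nabla u|\le C\mu^{-1/2}$. Choose $\mu$ so that $|\nabla u|\le\frac12$, and put $\Phi(x)=x+u(x)$. Then $\Phi^{-1}$ has bounded first and second derivatives, and $\mathcal L\Phi=\mu u$. It\^o's formula gives \eqref{transf} with $\tilde a=\mu u\circ\Phi^{-1}$.
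\end{proof}

The next lemma is deterministic. It treats a linear equation $d\Xi=N\Xi\,dB$ in the borderline case where the integral $\int N\,dB$ need not exist. Sums over $I$ and $J$ run over dyadic subintervals of $[0,1]$.

\begin{lemma}\label{lem:lin}
Let $\beta\in(\frac12,1)$ and $\nu>1-\beta$. On $[0,1]$, let $B=(B^i)$ be $\beta$-H\"older and let $N=(N^i)$ be a finite family of bounded matrix functions. Put $z_I=|I|^{-1}\osc_IN\,\osc_IB$ and assume that
\begin{equation}\label{carl}
\liminf_{n\to\infty}\frac1n\sum_{|I|>2^{-n}}|I|\,z_I^2<\infty.
\end{equation}
If the products $N^i\Xi$ are $\nu$-H\"older and $\Xi_t=\sum_i\int_0^tN^i_s\Xi_s\,dB^i_s$, then $\Xi\equiv0$.
\end{lemma}

\begin{proof}
For $I=[s,t]$ with halves $I_-$ and $I_+$, define
\[
Q_I=\sum_iN_s^iB^i_{s,t},\qquad e_I=Q_{I_-}+Q_{I_+}-Q_I,\qquad
Z_I=Q_I-\sum_{J\supsetneq I}\frac{|I|}{|J|}\,e_J.
\]
Then $|e_I|\le C\min(|I|z_I,|I|^\beta)$. It follows that $|Z_I|\le C_1|I|^\beta$. Moreover, $Z_I=Z_{I_-}+Z_{I_+}$.

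Fix a large $n$, and let $t_j=j2^{-n}$ and $I_j=[t_j,t_{j+1}]$. We claim that
\begin{equation}\label{prod}
\big|(1+Z_{I_l})\cdots(1+Z_{I_j})\big|\le C_2,\qquad j\le l,
\end{equation}
with $C_2$ independent of $n$. Choose $K$ with $K(4^\beta-2)\ge(C_1+1)^2$, and then a dyadic length $h_0$ with $Kh_0^\beta\le1$. For $2^{-n}\le|I|\le h_0$, write the ordered product over the cells $I_j\subset I$ as $1+Z_I+S_I$. Then $S_I=0$ if $|I|=2^{-n}$, and otherwise
\[
S_I=S_{I_-}+S_{I_+}+(Z_{I_+}+S_{I_+})(Z_{I_-}+S_{I_-}).
\]
Induction gives $|S_I|\le K|I|^{2\beta}$. Any grid interval splits into at most $1/h_0$ dyadic intervals of length $h_0$ and at most two of each smaller length. This proves \eqref{prod}.

By \eqref{young},
\[
\Xi_{t_{j+1}}=(1+Z_{I_j})\Xi_{t_j}+(Q_{I_j}-Z_{I_j})\Xi_{t_j}+O(2^{-n(\nu+\beta)}).
\]
Suppose that $\Xi$ vanishes at the left end of a dyadic interval $I^*$. Variation of constants, \eqref{prod} and the discrete Gronwall inequality yield
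\begin{equation}\label{gron}
\max_{t_j\in I^*}|\Xi_{t_j}|\le C2^{-n(\nu+\beta-1)}\exp\Big\{C_2\sum_{I_j\subset I^*}|Q_{I_j}-Z_{I_j}|\Big\}.
\end{equation}
The sum in the exponent does not exceed
\[
C\sum_{|J|>2^{-n}}|J\cap I^*|\,z_J\le C(n|I^*|)^{1/2}\Big(\sum_{|J|>2^{-n}}|J|z_J^2\Big)^{1/2}.
\]
By \eqref{carl}, this is at most $C_3n|I^*|^{1/2}$ for infinitely many $n$, where $C_3$ does not depend on $I^*$. If $C_2C_3|I^*|^{1/2}<(\nu+\beta-1)\log2$, the right-hand side of \eqref{gron} tends to zero along these $n$. Hence $\Xi=0$ on $I^*$. Finitely many consecutive intervals of this length cover $[0,1]$.
\end{proof}

We now compute the distortion of the occupation measure caused by \eqref{corr}. Put
\[
\varrho=2H-1,\qquad d_H=\frac12\int_0^\infty k(u)e^{-u/2}\,du>0,\qquad m_j=\eps\,d_H\,j^{-2}2^{-j\varrho}.
\]

\begin{lemma}\label{lem:occ}
There exist $\beta>\frac12$ and $\delta>0$, depending only on $H$, with the following property. Let $X$ be as in Lemma \ref{lem:pair}, and let $D$ be an adapted process that is Lipschitz with a non-random constant. Put
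\[
R_j^D(t)=\int_0^te^{i2^jD_u}\big(e^{i2^jX_u}-m_j\big)\,du.
\]
Then almost surely, on every interval $[0,T]$,
\[
\sum_{j\ge1}2^{j(\varrho+\delta)}[R_j^D]_\beta<\infty.
\]
\end{lemma}

\begin{proof}
Fix $p\ge2$, and fix $\eta>0$ with $3\eta\le\varrho$ and $2\eta\le1-\varrho$. Write $E_s=E(\,\cdot\,|\F_s)$ and $h_\mu=|\mu|^{-2+\eta}$. Since $a$ is bounded,
\begin{equation}\label{close}
\|X_{s,t}-W_{s,t}\|_p\le C(t-s)^H,\qquad 0\le t-s\le1.
\end{equation}

\emph{Step 1: a rough bound.} Let $|\mu|\ge1$ and $t-s\ge h_\mu/8$. Conditioning first at time $t-h_\mu/8$ and using \eqref{close}, we get
\begin{equation}\label{rough}
\|E_se^{i\mu X_t}\|_p\le e^{-|\mu|^\eta/16}+C|\mu|h_\mu^H\le C|\mu|^{-\varrho+\eta}.
\end{equation}

\emph{Step 2: the leading term.} Let $\lambda=2^j$, $h=h_\lambda$, $s\ge0$ and $t=s+h$. We prove that
\begin{equation}\label{lead}
\|E_se^{i\lambda X_t}-m_j\|_p\le C\lambda^{-\varrho-\eta}.
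\end{equation}
By Taylor's formula,
\[
\big\|e^{i\lambda X_t}-e^{i\lambda(X_s+W_{s,t})}(1+i\lambda B_{s,t})\big\|_p\le C(\lambda h+\lambda^2h^{2H})\le C\lambda^{-\varrho-\eta}.
\]
We also have the representations
\begin{gather*}
B_{s,t}=E_sB_{s,t}+\int_s^tk(t-u)\,dV_u,\\
e^{i\lambda W_{s,t}}=e^{-\lambda^2h/2}+i\lambda\int_s^te^{i\lambda W_{s,u}-\lambda^2(t-u)/2}\,dW_u.
\end{gather*}
The factor $e^{-\lambda^2h/2}=e^{-\lambda^\eta/2}$ decays faster than any power of $\lambda$. Therefore \eqref{corr} gives, with an error $O(\lambda^{-\varrho-\eta})$ in $L_p$,
\begin{equation}\label{resp}
E_se^{i\lambda X_t}\approx-\int_s^t\lambda^2k(t-u)e^{-\lambda^2(t-u)/2}\,E_s\big[r(X_u)e^{i\lambda(X_s+W_{s,u})}\big]\,du.
\end{equation}
The weight $\lambda^2k(v)e^{-\lambda^2v/2}$ has integral $2d_H\lambda^{-\varrho}$ over $v>0$. Its integral over $v>h/2$ decays faster than any power of $\lambda$. So it suffices to consider $u\ge s+h/2$.

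By \eqref{close}, replacing $X_s+W_{s,u}$ by $X_u$ changes the conditional expectation under the integral by $O(\lambda^{-\varrho+\eta})$ in $L_p$. By \eqref{r},
\[
r(x)e^{i\lambda x}=-\frac\eps2\sum_{l\ge1}l^{-2}\big(e^{i(\lambda+2^l)x}+e^{i(\lambda-2^l)x}\big).
\]
The constant term of this series is $-\eps j^{-2}/2$. Every other frequency $\mu$ satisfies $|\mu|\ge\lambda/2$, so $u-s\ge h/2\ge h_\mu/8$ and \eqref{rough} applies. The coefficients are summable. Hence the conditional expectation under the integral in \eqref{resp} equals $-\eps j^{-2}/2+O(\lambda^{-\varrho+\eta})$ in $L_p$. Integrating, we obtain $m_j+O(\lambda^{-2\varrho+\eta})$, which proves \eqref{lead}.

\emph{Step 3: integration in time.} Let $f_u$ be the integrand of $R^D_j$. It is bounded uniformly in $j$. Since $\lambda|D_{u-h,u}|\le C\lambda h$, estimate \eqref{lead} gives $\|E_{u-h}f_u\|_p\le C\lambda^{-\varrho-\eta}$ for $u\ge h$.

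Now let $s,t$ be arbitrary with $t-s\ge h$. Let $\xi_l$ be the integral of $f$ over $[s+lh,s+(l+1)h]\cap[s,t]$, so that $|\xi_l|\le Ch$. For $l\ge1$ we have $\|E_{s+(l-1)h}\xi_l\|_p\le Ch\lambda^{-\varrho-\eta}$. The variables $\xi_l-E_{s+(l-1)h}\xi_l$ with even $l$ are martingale differences, and so are those with odd $l$. Burkholder's inequality yields
\[
\|R_j^D(t)-R_j^D(s)\|_p\le C\sqrt{h(t-s)}+C(t-s)\lambda^{-\varrho-\eta}.
\]
For $t-s\le h$ the left-hand side is at most $C(t-s)$. Thus, on $[0,T]$ and for any $\beta'\in(\frac12,1)$, it is at most $C(t-s)^{\beta'}(h^{1-\beta'}+\lambda^{-\varrho-\eta})$.

Since $1-\eta/2>\varrho+\eta$, we can choose $\beta'>\frac12$ such that $h^{1-\beta'}\le\lambda^{-\varrho-\eta}$. Take $\beta\in(\frac12,\beta')$ and a large $p$. Kolmogorov's criterion gives $E[R^D_j]_\beta\le C2^{-j(\varrho+\eta)}$. The lemma follows with $\delta=\eta/2$.
\end{proof}

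\section{Main results}

\subsection{Existence and uniqueness up to the critical exponent}

\begin{theorem}\label{th:wp}
Let $(A_1)$--$(A_3)$ hold with $\gamma\ge2-2H$. Then for all $\theta$ and $x_0$, and for every admissible pair, equation \eqref{mixed} has exactly one solution. This solution is strong.
\end{theorem}

\begin{proof}
We may assume that $\gamma=2-2H$.

\emph{Uniqueness.} By Lemma \ref{lem:zv}, it suffices to compare two solutions $Y,Y'$ of \eqref{transf} with the same initial value. Their difference $\Delta=Y-Y'$ satisfies
\[
d\Delta=A\Delta\,dt+\sum_lG^l\Delta\,dW^l+\sum_iF^i\Delta\,dB^i,\qquad
F^i_t=\int_0^1\nabla\tilde b_i(Y'_t+y\Delta_t)\,dy.
\]
Here $\tilde b_i$ are the columns of $\tilde b$. The matrices $A$ and $G^l$ can be chosen bounded and progressively measurable, because $\tilde a$ and $\tilde c$ are Lipschitz.

Let $U$ solve the It\^o equation $dU=AU\,dt+\sum_lG^lU\,dW^l$ with $U_0=1$. It is invertible, and
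\[
dU^{-1}=U^{-1}\Big(-A+\sum_l(G^l)^2\Big)dt-\sum_lU^{-1}G^l\,dW^l.
\]
Both $U$ and $U^{-1}$ are locally H\"older of every order less than $\frac12$. By It\^o's formula, $\Xi=U^{-1}\Delta$ satisfies
\[
\Xi_t=\sum_i\int_0^tN^i_s\Xi_s\,dB^i_s,\qquad N^i=U^{-1}F^iU.
\]
The products $N^i\Xi=U^{-1}(\tilde b_i(Y)-\tilde b_i(Y'))$ are also locally H\"older of every order less than $\frac12$. To apply Lemma \ref{lem:lin}, it remains to check \eqref{carl}.

Let $M$ be the martingale $(\int\tilde c(Y)dW,\int\tilde c(Y')dW)$. The other terms in the equations for $Y$ and $Y'$ are H\"older of an order greater than $\frac12$. Since $\nabla\tilde b$ is $\gamma$-H\"older, there is a finite random variable $K$ such that, for all $I\subset[0,1]$,
\[
\osc_IN\le K|I|^{\gamma/2}\big(1+|I|^{-1/2}\osc_IM\big).
\]
As $\gamma/2+H=1$, this gives $z_I\le K\zeta_I$, where
\[
\zeta_I=\big(1+|I|^{-1/2}\osc_IM\big)\,|I|^{-H}\osc_IB.
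\]
The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities and the scaling of fBm show that $\sup_IE\zeta_I^2<\infty$. No information on the joint law is needed here. Hence the variables $n^{-1}\sum_{|I|>2^{-n}}|I|\zeta_I^2$ have bounded expectations, and Fatou's lemma gives \eqref{carl} almost surely. Thus $\Delta=0$ on $[0,1]$. The same argument applies on each following unit interval.

\emph{Existence.} Put $X^n_t=x_0$ for $t\le0$. Define $X^n$ step by step from \eqref{mixed}, with $X^n_{s-1/n}$ in place of $X_s$ in the coefficients. Let $M^n$ denote the It\^o integral in this equation. Fix $T$, $\nu\in(1-H,\frac12)$ and $\beta\in(1-\nu,H)$. Let $[\,\cdot\,]_{\nu,h}$ be the H\"older seminorm on $[0,T]$ restricted to increments of length at most $h\le1$. By \eqref{young},
\[
[X^n]_{\nu,h}\le C(1+[B]_\beta)+[M^n]_\nu+C[B]_\beta h^\beta[X^n]_{\nu,h}.
\]
The expectations of $[M^n]_\nu$ are bounded. Choosing $h$ with $C[B]_\beta h^\beta\le\frac12$, we see that $[X^n]_\nu$ is bounded in probability.

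Hence the laws of $(X^n,X^m,W,B)$ are tight. Consider a weak limit as $n,m\to\infty$. Its third component is a Wiener process in the filtration generated by all four components. The Young integrals pass to the limit by \eqref{young} and interpolation of H\"older norms, and the It\^o integrals do so by \cite[Theorem 2.2]{KP}. So the first two components solve \eqref{mixed} with the same admissible pair, and they coincide.

A sequence in a Polish space converges in probability if every pair of its subsequences has a joint weak limit point concentrated on the diagonal \cite[Lemma 1.1]{GK}. Thus $X^n$ converges in probability on the original space, and its limit is a strong solution.
\end{proof}

\subsection{Non-uniqueness below the critical exponent}
Consider the drift
\begin{equation}\label{drift}
a(x)=\sum_{j\ge1}\alpha_j\sin(2^jx),\qquad \alpha_j=j^3\,2^{-j(2-2H)}.
\end{equation}
Splitting the series where $2^j|x-y|$ passes $1$, we get
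\[
|a(x)-a(y)|\le C|x-y|^{2-2H}\log^3\frac1{|x-y|},\qquad 0<|x-y|\le\tfrac12.
\]
In particular, $a\in C_b^\gamma$ for every $\gamma<2-2H$.

\begin{theorem}\label{th:non}
Let $a$ be given by \eqref{drift}, and let $x_0\in\RR$, $0<|\eps|\le\frac12$ and $\theta\eps>0$. Take the admissible pair $(W,B)$ and the solution $X$ from Lemma \ref{lem:pair}. Then almost surely, for every $t_0\ge0$, the smallest and the largest solutions of \eqref{add} started at $(t_0,X_{t_0})$ satisfy
\[
X^-_t<X_t<X^+_t\qquad\text{for all }t>t_0.
\]
In particular, \eqref{add} has two strong solutions with different laws.
\end{theorem}

\begin{proof}
Write $R_j$ for $R_j^D$ with $D=0$. We have $\alpha_j2^j=j^32^{j\varrho}$. Hence Lemma \ref{lem:occ} shows that almost surely, on every bounded interval,
\begin{equation}\label{sum}
\sum_j\alpha_j2^j[R_j]_\beta<\infty,\qquad\text{while}\qquad \alpha_j2^jm_j=\eps d_Hj.
\end{equation}
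Fix such a path and fix $T>0$. The rest of the argument is deterministic.

Let $X+\Delta$ be any solution of the differential equation on an interval where $\Delta>0$. The function $z=\log\Delta$ is continuously differentiable, and
\[
\dot z=\theta\sum_j\alpha_j\Im\big[\phi_j(z)e^{i2^jX}\big],\qquad
\phi_j(z)=e^{-z}\big(\exp(i2^je^z)-1\big).
\]
Note that $|\phi_j|\le2^j$ and $|\phi_j'|\le2^{j+1}$. Substitute $e^{i2^jX_u}du=m_j\,du+dR_j(u)$, and apply \eqref{young} to each term. By \eqref{sum}, for $s<t\le T+1$,
\begin{equation}\label{peano}
\Big|z_{s,t}-\int_s^tv(z_u)\,du\Big|\le K(t-s)^\beta\big(1+[z]_{\beta}(t-s)^\beta\big).
\end{equation}
Here the seminorm is taken on $[s,t]$, the finite constant $K$ does not depend on $\Delta$, and
\[
v(z)=\theta\eps d_H\sum_{j\ge1}j\,\frac{\sin(2^je^z)}{2^je^z}.
\]
Split this series at $j=|z|/\log2$. As $z\to-\infty$, we find that
\[
v(z)=c_0z^2+O(|z|),\qquad c_0=\frac{\theta\eps d_H}{2\log^22}>0.
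\]

Put $\tau_n=4/(c_0n^2)$. Choose $n_0$ so that for $n\ge n_0$ we have $\tau_n\le1$, $K\tau_n^\beta\le\frac1{20}$, and $c_0n^2/2\le v\le2c_0n^2$ on $[-n-1,-n+1]$. We claim that if $z_s=-n$, with $s\le T$ and $n\ge n_0$, then $z$ reaches $-n+1$ within time $\tau_n$, and does so before it reaches $-n-1$.

To see this, stop at the exit time from $(-n-1,-n+1)$ or at $s+\tau_n$, whichever comes first. On the resulting interval put $q=[z]_\beta\tau_n^\beta<\infty$. By \eqref{peano}, $q\le8+(1+q)/20$, so $q\le9$. The right-hand side of \eqref{peano} is therefore at most $\frac12$, and
\[
z_{s,t}\ge2(t-s)/\tau_n-\tfrac12
\]
on this interval. The claim follows.

Now let $t_0<T$, and start a solution with $\Delta_{t_0}=e^{-N}$. For $n_0\le n<N$ we have $\sum_{l>n}\tau_l\le4/(c_0n)$. By the claim, $\Delta$ reaches $e^{-n}$ by time $t_0+4/(c_0n)$, provided that this time does not exceed $T$. Again by the claim, it cannot afterwards descend to $e^{-n-1}$ before $T$. Thus
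\[
\Delta_t\ge e^{-n-1}\qquad\text{for }t_0+4/(c_0n)\le t\le T.
\]
The functions $\Delta$ are uniformly Lipschitz. Letting $N\to\infty$ along a subsequence, we obtain a solution with $\Delta_{t_0}=0$ that satisfies these bounds for all $n\ge n_0$. Hence $X^+>X$ on $(t_0,T]$.

For $\Delta<0$ the substitution $z=\log(-\Delta)$ leads to \eqref{peano} with the same $v$. So $X^-<X$ on $(t_0,T]$, and $T$ was arbitrary. For $t_0=0$ the solutions $X^\pm$ are strong, and $EX_t^-<EX_t^+$ for $t>0$.
\end{proof}

\begin{corollary}\label{cor}
Fix $d\ge1$ and $\gamma\in(0,1)$. Uniqueness holds for all equations \eqref{mixed} satisfying $(A_1)$--$(A_3)$ and all admissible pairs if and only if $\gamma\ge2-2H$. The threshold is the same within each of the following subclasses:
\begin{itemize}
\item[(a)] $b$ and $c$ are identity matrices;
\item[(b)] $a$ is Lipschitz.
\end{itemize}
\end{corollary}

\begin{proof}
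Sufficiency is Theorem \ref{th:wp}. Let $\gamma<2-2H$ and $d=1$. Theorem \ref{th:non} gives a counterexample in class (a). Its image under the map $\Phi$ of Lemma \ref{lem:zv} is a counterexample in class (b). For $d>1$, add coordinates with zero drift and independent additive noises.
\end{proof}

\begin{remark}
For bounded autonomous coefficients, part (b) gives the optimal H\"older replacement for the Lipschitz condition on $\partial_xb$ in \cite{KMM,MiSh}. Note also that $2-2H\to1$ as $H\downarrow\frac12$. Thus any given H\"older class of drifts contains a counterexample once $H$ is close enough to $\frac12$, however small a positive bound is imposed on the correlation.
\end{remark}

\subsection{Consequences for drift parameter estimation}
Part (a) of the next theorem shows that the exponent $2-2H$ in Section 2.3 cannot be lowered. Part (b) concerns the likelihood. For independent noises and a bounded drift, the laws of the solutions of \eqref{add} on $[0,T]$ are equivalent for all $\theta$, by Girsanov's theorem. An arbitrarily small correlation can destroy this property.

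\begin{theorem}\label{th:stat}
\begin{itemize}
\item[(a)] In the setting of Theorem \ref{th:non}, let $\theta>0$, and let $a_n$ be the $n$th partial sum of \eqref{drift}. Then $a_n\to a$ in $C_b^\gamma$ for every $\gamma<2-2H$, but almost surely
\[
\lim_{n\to\infty}\widehat\theta_T(a_n)=-\infty\qquad\text{for every }T>0.
\]
\item[(b)] Fix the admissible pair given by Lemma \ref{lem:pair} for zero drift and zero initial value, so that $d\langle W,V\rangle_t=r(W_t+B_t)\,dt$. Let $a$ be any Lipschitz function with $a(x_0)\ne0$, and let $T>0$. Denote by $P_\theta$ the law on $C[0,T]$ of the solution of \eqref{add} driven by this pair. Then $P_\theta\perp P_\vartheta$ whenever $\theta\ne\vartheta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The convergence of $a_n$ follows from $\sum_j\alpha_j2^{j\gamma}<\infty$. The primitives $\Psi_n(x)=-\sum_{j\le n}\alpha_j2^{-j}\cos(2^jx)$ are uniformly bounded. By It\^o's formula and \eqref{sum},
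\begin{align*}
\int_0^Ta_n(X_s)\,dX_s&=\Psi_n(X_T)-\Psi_n(x_0)-\frac12\sum_{j\le n}\alpha_j2^j\big(m_jT+\Re R_j(T)\big)\\
&=-\tfrac14\eps d_HTn^2+O(n).
\end{align*}
The denominators in \eqref{est} are bounded in $n$. They are positive, because $a_n$ has isolated zeros and $X$ is not constant on $[0,T]$. Since $\eps>0$, the assertion follows.

(b) For $x\in C[0,T]$ put $y_t=x_t-x_0-\vartheta\int_0^ta(x_s)\,ds$. Let $\mathcal A_\vartheta$ be the Borel set of paths $x$ such that
\[
\lim_{j\to\infty}\frac1{m_j}\int_0^te^{i2^jy_u}\,du=t\qquad\text{for all rational }t\in[0,T].
\]
For the solution $X$ with parameter $\theta$ we have $y=W+B+D$, where $D_t=(\theta-\vartheta)\int_0^ta(X_s)\,ds$. We apply Lemma \ref{lem:occ} to the process $W+B$. If $\theta=\vartheta$, then $D=0$, and the lemma gives $P_\vartheta(\mathcal A_\vartheta)=1$.

Let $\theta\ne\vartheta$. In the definition of $D$, truncate $a$ at the levels $\pm(|a(x_0)|+1)$. This makes Lemma \ref{lem:occ} applicable and does not change $D$ near zero. So almost surely, for all small $t$,
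\[
\frac1{m_j}\int_0^te^{i2^jy_u}\,du-\int_0^te^{i2^jD_u}\,du\to0.
\]
Near zero, $D$ has a continuous non-vanishing derivative. The second integral therefore tends to zero by the Riemann--Lebesgue lemma. Hence $P_\theta(\mathcal A_\vartheta)=0$.
\end{proof}

\subsection{Noises without a common filtration}
Equation \eqref{add} makes sense path by path for any \emph{coupling}, that is, for any joint law of a Wiener process $W$ and an fBm $B$. The fBm may now anticipate the Wiener process, and this raises the threshold.

\begin{theorem}\label{th:any}
\begin{itemize}
\item[(a)] Let $a\in C_b^\gamma$ with $\gamma>1/(2H)$. For every coupling, equation \eqref{add} almost surely has exactly one continuous solution.
\item[(b)] Let $\gamma<1/(2H)$. There exist $a\in C_b^\gamma$ and a coupling for which equation \eqref{add}, with $\theta=1$ and $x_0=0$, almost surely has more than one continuous solution.
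\end{itemize}
\end{theorem}

The proof is in the Appendix.

\begin{remark}
We have $0<2-2H<1/(2H)$. Thus independent noises, admissible pairs and arbitrary couplings give three different thresholds for the same equation \eqref{add}. We do not know whether uniqueness holds for all couplings when $\gamma=1/(2H)$.
\end{remark}

\appendix
\section{}

\begin{proof}[Proof of Theorem \ref{th:any}(a)]
Existence is Peano's theorem. For uniqueness, choose $\gamma'<\gamma$ and $\beta<H$ with $\gamma'\beta>\frac12$, and put $\mathcal T_t(x)=\theta\int_0^ta(W_u+x)\,du$. We use the Brownian case of \cite[Theorem 1.1]{CG}. It gives $\nu>\frac12$ such that almost surely, on bounded intervals of time and space, the $C^{1+\gamma'}$ norm of $\mathcal T_{s,t}$ is at most $K(t-s)^\nu$ with a finite random $K$.

Let $X,X'$ be two solutions. Put $\Delta=X-X'$ and
\[
\Gamma(s,t)=\int_0^1\mathcal T'_{s,t}(X'_s-W_s+y\Delta_s)\,dy.
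\]
The functions $X-W$ and $X'-W$ are $\beta$-H\"older. So for $s<u<t$,
\[
|\Gamma(s,t)-\Gamma(s,u)-\Gamma(u,t)|\le C(t-s)^{\nu+\gamma'\beta},
\]
and the exponent exceeds $1$. The sewing lemma \cite[Lemma 4.2]{FH} gives a $\nu$-H\"older function $Z$ with $Z_{s,t}=\Gamma(s,t)+O((t-s)^{\nu+\gamma'\beta})$. By continuity of $a$, the value $\Delta_t$ is the limit of the sums $\sum\Gamma(s_l,s_{l+1})\Delta_{s_l}$ over partitions of $[0,t]$. Hence $\Delta_t=\int_0^t\Delta\,dZ$. Since $\nu>\frac12$, inequality \eqref{young} forces $\Delta=0$ on successive short intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:any}(b)]
We may assume that $\frac12<\gamma<1/(2H)$. Choose $\kappa>1/H$ so close to $1/H$ that
\[
\sigma:=1-\gamma-\kappa(H-\tfrac12)>0,\qquad \kappa(H+\tfrac12)<2.
\]
Then $1<\kappa<2$. Choose an integer $q$ with $q\sigma>1$ and $q(\gamma-\frac12)>2$. Put
\[
\lambda_n=2^{q^n},\qquad \delta_n=\lambda_n^{-3/2},\qquad a(x)=\sum_{n\ge1}\lambda_n^{-\gamma}\sin(\lambda_nx).
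\]
The series is lacunary, so $a\in C_b^\gamma$. Let $a_n$ be its $n$th partial sum. Let $B$ be given by \eqref{mvn}, and let $X$ be the largest solution of \eqref{add} with $\theta=1$ and $x_0=0$.

For $n\ge n_0$, where $n_0$ is large, divide $J_n=[2^{-n-1},2^{-n}]$ into equal blocks of length $\tau_n\in[\lambda_n^{-\kappa}/2,\lambda_n^{-\kappa}]$. We shall arrange that during $J_n$ a gap $\delta_{n+1}/6$ between solutions grows to $\delta_n/6$. When $n$ is fixed, we write $\lambda=\lambda_n$ and $\tau=\tau_n$.

\emph{Step 1: the couplings.} Fix $N\ge n_0$. No constant below depends on $n$ or $N$. We generate $(W,V)$ forward in time. Outside $J_{n_0}\cup\dots\cup J_N$ their increments are those of two independent Wiener processes.

Consider a block $[s,s+\tau]\subset J_n$ with $n_0\le n\le N$. Let $E_s^0$ denote integration over independent Wiener increments of $W$ and $V$ on this block, with the past up to time $s$ held fixed. Define
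\begin{gather*}
\chi_V=\sign V_{s,s+\tau},\qquad w(u)=E_s^0[\chi_VB_{s,u}]=\sqrt{\frac2{\pi\tau}}\int_0^{u-s}k(v)\,dv,\\
g=-\lambda\int_s^{s+\tau}w(u)\sin(\lambda X_s+\lambda W_{s,u})\,du,\\
\chi_W=\tfrac12\big(\sign(g-E_s^0g)-E^0_s\sign(g-E_s^0g)\big).
\end{gather*}
Given the past, we let the increments on the block have the density $1+\chi_W\chi_V\in[0,2]$ with respect to the product Wiener measure. Denote the resulting conditional expectation by $E_s$. Each of $\chi_W,\chi_V$ depends on the increments of one process only, and each has mean zero under $E_s^0$. So $W$ and $V$, taken separately, remain Wiener processes. This defines a coupling $\pi_N$ of $W$ and $B$.

\emph{Step 2: the gain on one block.} For a non-random function $f$,
\begin{equation}\label{osc}
\begin{split}
E_s^0\Big|\int_s^tf(u)e^{i\mu W_{s,u}}\,du\Big|^2&\le\int_s^t\!\!\int_s^t|f(u)f(u')|e^{-\mu^2|u-u'|/2}\,du\,du'\\
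&\le\frac4{\mu^2}\int_s^t|f(u)|^2\,du.
\end{split}
\end{equation}
By conditioning, we can also apply this to functions $f$ that depend on $V$. Put
\[
G=\int_s^{s+\tau}\cos(\lambda X_u)\,du,\qquad I_t=\int_s^te^{i\lambda(X_s+W_{s,u}+B_{s,u})}\,du.
\]
By \eqref{osc}, $E_s|I_t|^2\le8\tau\lambda^{-2}$. We have $G=\Re\int_s^{s+\tau}\exp\big(i\lambda\int_s^ta(X_u)du\big)\,dI_t$. Integration by parts therefore gives
\begin{equation}\label{G}
E_s|G-\Re I_{s+\tau}|^2\le C\tau^3,\qquad E_sG^2\le C\tau\lambda^{-2}.
\end{equation}

Next, $E_s\Re I_{s+\tau}=E_s^0\Re I_{s+\tau}+E_s^0[\chi_W\chi_V\Re I_{s+\tau}]$. The first term is at most $2\lambda^{-2}$ in absolute value. In the second, expand $e^{i\lambda B_{s,u}}=1+i\lambda B_{s,u}+O(\lambda^2B_{s,u}^2)$. The constant contributes zero. The linear term contributes $E_s^0[\chi_Wg]=\frac12E_s^0|g-E_s^0g|$. By \eqref{osc}, the contribution of the remainder is bounded by
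\[
\rho_s=C\lambda\Big(\int_s^{s+\tau}E_sB_{s,u}^4\,du\Big)^{1/2},
\]
and $\|\rho_s\|_p\le C_p\,\tau^{H+1/2}\lambda^{1-\kappa H}$ for every $p\ge2$.

To bound the linear term from below, put $R=\lambda^2\tau$, which tends to infinity with $n$. By Brownian scaling, $g/\tau^{H+1/2}$ is distributed under $E_s^0$ as a fixed non-zero multiple of
\[
R^{-1/2}\int_0^R(u/R)^{H+1/2}\sin(x+W_u)\,du,\qquad x=\lambda X_s.
\]
By It\^o's formula this differs by $O(R^{-1/2})$ from
\[
2R^{-1/2}\int_0^R(u/R)^{H+1/2}\cos(x+W_u)\,dW_u.
\]
The last variable is centered and has a bounded fourth moment. Its variance tends to $1/(H+1)$ uniformly in $x$. H\"older's inequality then bounds its first absolute moment away from zero. Thus $E_s^0[\chi_Wg]\ge3c_1\tau^{H+1/2}$ for some $c_1>0$.

Both $\lambda^{-2}$ and $\tau^{3/2}$ are $o(\tau^{H+1/2})$. Since $\kappa H>1$ and $J_n$ has at most $\lambda^2$ blocks, Markov's inequality with a large $p$ controls all the $\rho_s$ at once. So, outside an event of probability $O(1/\lambda)$,
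\[
E_sG\ge c_1\tau^{H+1/2}\qquad\text{on every block of }J_n.
\]
By \eqref{G} and Doob's inequality, the partial sums of $\lambda^{1-\gamma}(G-E_sG)$ over these blocks stay in $[-\frac12,\frac12]$, except with probability $O(\lambda^{-2\gamma})=O(1/\lambda)$. Hence, with probability $1-O(1/\lambda)$, all block endpoints $s\le t$ in $J_n$ satisfy
\begin{equation}\label{gain}
\lambda^{1-\gamma}\int_s^t\cos(\lambda X_u)\,du\ge2c_2\lambda^\sigma(t-s)-1,
\end{equation}
where $c_2>0$ is a constant.

\emph{Step 3: growth of the gap.} Let $s_0<\dots<s_M$ be the block endpoints in $J_n$, and put $D_0=\delta_{n+1}/6$. On $[s_l,s_{l+1}]$ let $X'$ be the largest solution started from $X_{s_l}+D_l$. Put
\[
\Delta=X'-X\ge0,\qquad D_{l+1}=\min(\delta_n,\Delta_{s_{l+1}}).
\]
On this block $\dot\Delta=L\Delta+\dot F$, where
\[
L_t=\int_0^1a_n'(X_t+y\Delta_t)\,dy,\qquad
F_t=\int_{s_l}^t\big((a-a_n)(X'_u)-(a-a_n)(X_u)\big)\,du.
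\]
We have $|L|\tau\le C$ and $|\dot F|\le C\lambda_{n+1}^{-\gamma}\le C\delta_n$. So $\Delta\le C\delta_n$ on the block, and
\[
|L_t-\lambda^{1-\gamma}\cos(\lambda X_t)|\le C\lambda_{n-1}+C\lambda^{2-\gamma}\delta_n=o(\lambda^\sigma).
\]
Thus \eqref{gain} implies
\begin{equation}\label{S}
S_{j,l}:=\int_{s_j}^{s_l}L_u\,du\ge c_2\lambda^\sigma(s_l-s_j)-1,\qquad j\le l.
\end{equation}

Under $E^0_{s_l}$, and given $V$, each of $X-B$ and $X'-B$ is a Wiener process with a bounded adapted drift on the block. Girsanov's theorem, the Cauchy--Schwarz inequality and \eqref{osc} give $E_{s_l}|\int_{s_l}^te^{i\mu X'_u}du|\le C\sqrt\tau/\mu$ for $\mu>0$, and the same holds for $X$. Summing over the frequencies of $a-a_n$, we get $E|F_t|\le C\sqrt\tau\lambda_{n+1}^{-1-\gamma}$. Variation of constants and integration by parts yield
\[
\Delta_{s_{l+1}}=e^{S_{l,l+1}}(D_l+e_l),\qquad E|e_l|\le C\sqrt\tau\lambda_{n+1}^{-1-\gamma}.
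\]
By the choice of $q$, we have $E\sum_l|e_l|\le C\lambda\lambda_{n+1}^{-1-\gamma}\le C\delta_{n+1}/\lambda$. So, with probability $1-O(1/\lambda)$, both \eqref{S} and $\sum_l|e_l|\le\delta_{n+1}/40$ hold.

On this event let $j$ be the last index with $D_j=\delta_n$, and put $j=0$ if there is none. No truncation occurs after step $j$. Since $e^{-S_{j,l}}\le e$ and $D_j\ge\delta_{n+1}/6$,
\[
D_M=e^{S_{j,M}}\Big(D_j+\sum_{l=j}^{M-1}e^{-S_{j,l}}e_l\Big)\ge\tfrac12e^{S_{j,M}}D_j.
\]
If there were no such index, \eqref{S} would give $D_M\ge\frac1{12}\delta_{n+1}\exp(c_2\lambda^\sigma2^{-n-1}-1)>\delta_n$ for $n\ge n_0$, which is impossible. Hence $D_j=\delta_n$, and $D_M\ge\delta_n/(2e)\ge\delta_n/6$.

\emph{Step 4: passage to the limit.} Fix $m\ge n_0$ and let $N\ge m$. Start the largest solution at time $2^{-N-1}$ at distance $\delta_{N+1}/6$ above $X$. By Step 3 and monotonicity, it lies at least $\delta_m/6$ above $X$ at time $2^{-m}$, with $\pi_N$-probability at least $1-C/\lambda_m$. Extend it backward to time zero by Peano's theorem. Its initial value is $O(2^{-N})$, because $a$ is bounded.

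For $\eta\ge0$, let $\mathcal C_{m,\eta}$ be the set of noise paths for which the equation has two solutions that start in $[-\eta,\eta]$ and differ by at least $\delta_m/6$ at time $2^{-m}$. By the Arzel\`a--Ascoli theorem these sets are closed, and $\bigcap_{\eta>0}\mathcal C_{m,\eta}=\mathcal C_{m,0}$. We have shown that $\pi_N(\mathcal C_{m,\eta})\ge1-C/\lambda_m$ for each $\eta>0$ and all large $N$.

The couplings $\pi_N$ have fixed marginals, so a subsequence converges weakly to a coupling $\pi$. It satisfies $\pi(\mathcal C_{m,0})\ge1-C/\lambda_m$ for every $m\ge n_0$. Letting $m\to\infty$ completes the proof.
\end{proof}

\end{document}
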